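# Data-Driven Input Reconstruction with Redundant Sensors: The Role and the Price of Hard Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a data-driven autoregressive input estimator gains and loses by enforcing the measured outputs as a hard constraint. We consider minimal, left-invertible linear time-invariant plants, a fixed estimation delay, and persistently exciting noise-free records. For square plants, the constraint is unnecessary: the Moore–Penrose estimator with any positive definite output weight converges if and only if the plant is minimum phase. If there are more linearly independent sensors than inputs, some weight makes that estimator diverge, however long its window. The price of the hard constraint is sensitivity to online noise, and no other closed formula with its guarantee avoids this price. For tall plants with full-column-rank feedthrough, consider any fixed formula of arithmetic operations and pseudoinverses that yields a convergent estimator for every zero-free plant. We show that its noise gain is unbounded near every plant with an invariant zero, although the optimal gain is locally bounded when the zeros are stable. Singular value decompositions and rank thresholds do not restore near-optimality. On an explicit family of plants, the optimal gain tends to zero, while the gain of every convergent design with boundedly many such steps tends to infinity.

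## I. Introduction

By the fundamental lemma [1], one sufficiently rich experiment can replace a model of a controllable linear time-invariant (LTI) plant. Much of the appeal of the resulting methods is that a design often reduces to one formula in Hankel matrices and their pseudoinverses.

Input reconstruction is a recent instance. The recursion in [2] recovers the input exactly when it is initialized with true past inputs. For arbitrary initialization, [3] searches for a stable recursion through matrix inequalities, without an existence guarantee. For single-input single-output plants, the plain Moore–Penrose recursion converges exactly when the plant is minimum phase ([4], Corollary 4 of the version cited in [5]). Breukelman, Shinohara, Lee, and Sandberg [5] obtained the same guarantee for all minimal, left-invertible multivariable plants. Their key step is to treat the measured outputs as a hard constraint and to fit only the stored input estimates.

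Whether this step is needed, and what it costs, is not examined in [5], whose examples are all square. There are reasons to expect tall plants, which have more outputs than inputs, to behave differently. Some model-based convergence conditions for square plants fail for non-square ones [6]. Multichannel finite impulse response inverses [7] are known to suffer from nearly common zeros [8]. Minimum-variance input filters are recursive and rely on Riccati equations [9], [10].

One might therefore hope for a better formula that retains the guarantee of [5] and uses recursion to keep the noise gain moderate. We show that there is none. Limits of finite arithmetic procedures are known for other control problems, such as simultaneous stabilization [11], but to our knowledge not for this one.

This paper makes three contributions.

1. For a fixed delay, we characterize the plants for which the hard constraint can be replaced by an arbitrary positive definite output weight. They are the minimum-phase plants with exactly as many linearly independent sensors as inputs.
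2. For tall plants with full-column-rank feedthrough, we prove that no closed formula combines the guarantee of [5] with a locally bounded noise gain. Near a plant with a single simple zero, we determine the best possible tail exponent of the gain and show that [5] attains it.
3. On an explicit family, we prove that boundedly many singular value decompositions (SVDs), threshold tests, and square roots do not bring the gain within a constant factor of the optimum.

*Outline:* Section II recalls the setting. Section III treats soft output constraints, and Section IV contains the lower bounds on the noise gain. Section V gives two examples, and Section VI concludes.

*Notation:* We write $X^\dagger$, $\|X\|_F$, and $\rho(X)$ for the Moore–Penrose inverse, Frobenius norm, and spectral radius. The vector $u_{i:j}$ stacks $u_i,\dots,u_j$. For a rational matrix, $\|F\|_{L^2}^2=\frac1{2\pi}\int_0^{2\pi}\|F(e^{i\theta})\|_F^2\,d\theta$. "Almost every" refers to Lebesgue measure.

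## II. Preliminaries

### A. Plants and Recorded Data

Let $\boldsymbol S$ be the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$
with $x_k\in\mathbb R^n$, $n\ge1$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and transfer matrix $G$. Fix a delay $L\ge0$.

**Assumption 1.** The plant is minimal and $L$-delay invertible, meaning that $x_0=0$ and $y_{0:L}=0$ imply $u_0=0$.

A number $z\in\mathbb C$ is an *invariant zero* if
$$(A-zI)\xi+B\mu=0,\qquad C\xi+D\mu=0 \tag{1}$$
for some $(\xi,\mu)\ne0$. Observability forces $\mu\neq0$. The plant is *minimum phase* if all invariant zeros satisfy $|z|<1$, and *zero-free* if it has none.

**Assumption 2.** The window length satisfies $N\ge n$, and the recorded input is persistently exciting of order $n+N+L+1$, i.e., its block Hankel matrix of that depth has full row rank.

Form the input and output Hankel matrices of depth $N+L+1$, with $T+1$ columns. Let $U_p$ be the first $N$ block rows of the input matrix and $U_f$ the next block row. Let $Y$ be the whole output matrix, and set $H=\begin{bmatrix}U_p\\Y\end{bmatrix}$.

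**Lemma 1** ([1], [2])**.** *Under Assumptions 1 and 2, the triples $(U_pg,U_fg,Yg)$ are exactly the triples $(u_{0:N-1},u_N,y_{0:N+L})$ taken from trajectories of $\boldsymbol S$. Moreover, $\ker H\subseteq\ker U_f$.*

### B. Autoregressive Input Estimators

An *estimator* is a matrix $M=[M_u\ \ M_y]$, used in the recursion
$$\hat u_k=M_u\hat u_{k-N:k-1}+M_y\,y_{k-N:k+L}. \tag{2}$$
It is *exact* if $MH=U_f$, that is, if every trajectory satisfies (2) with $\hat u=u$. In terms of the blocks of $M$, define
$$P(z)=z^NI-\sum_{j=0}^{N-1}M_{u,j}z^j,\qquad Q(z)=\sum_{j=0}^{N+L}M_{y,j}z^j,\qquad \chi=\det P .$$
The error of an exact estimator evolves according to the block companion matrix $R$ of $P$, whose characteristic polynomial is $\chi$. We call $M$ *convergent* if it is exact and $\rho(R)<1$.

If $M$ is exact and $(u_k,y_k)=(z^k\mu,z^kh)$ is a complex trajectory, then
$$P(z)\mu=Q(z)h. \tag{3}$$
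Hence $P=QG$, and every invariant zero is a root of $\chi$. Conversely, $P=QG$ implies exactness, because by controllability every trajectory is part of one that starts at rest.

The *noise gain* of a convergent estimator is
$$\gamma(M)=\|F\|_{L^2},\qquad F=P^{-1}Q .$$
Thus $\gamma^2$ is the steady-state mean-square error when white noise with identity covariance is added to the online outputs. We set $\gamma=\infty$ for other estimators and write $\gamma^\star=\inf_M\gamma(M)$, for the given $N$ and $L$.

The estimator of [5] minimizes $\|U_pg-\hat u_{k-N:k-1}\|^2$ subject to $Yg=y_{k-N:k+L}$ and returns $U_fg$. With $\Pi=I-Y^\dagger Y$, it is given by
$$M^\infty_u=U_f\Pi(U_p\Pi)^\dagger,\qquad M^\infty_y=(U_f-M_u^\infty U_p)Y^\dagger . \tag{4}$$

**Proposition 1** (Theorem 1 in [5])**.** *Under Assumptions 1 and 2, $M^\infty$ is convergent if and only if $\boldsymbol S$ is minimum phase.*

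## III. Input Reconstruction with a Soft Output Constraint

### A. Soft Estimator Design

For a $p\times p$ weight $W\succ0$, let $g$ minimize
$$\|U_pg-\hat u_{k-N:k-1}\|^2+\|(I\otimes W^{1/2})(Yg-y_{k-N:k+L})\|^2, \tag{5}$$
and set $\hat u_k=U_fg$. By Lemma 1, this defines the exact estimator
$$M^W=U_f(\Omega^{-1/2}H)^\dagger\Omega^{-1/2},\qquad \Omega=\operatorname{diag}(I_{mN},\,I\otimes W^{-1}).$$
It is the Moore–Penrose estimator $U_fH^\dagger$ computed in the output coordinates $W^{1/2}y$. By the minimum-norm property of the pseudoinverse,
$$M^W\ \text{minimizes}\ \|M\Omega^{1/2}\|_F\ \text{among all exact estimators.} \tag{6}$$
In particular, it does not depend on which record satisfying Assumption 2 is used.

### B. Soft Estimator Convergence Analysis

Convergence is governed by $\operatorname{rank}[C\ \ D]$, the number of linearly independent sensors. By Lemma 2 below, this number is at least $m$.

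**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, with $L$ fixed.*

*(i) If $\operatorname{rank}[C\ \ D]=m$, in particular if $p=m$, then for every $W\succ0$ the estimator $M^W$ is convergent if and only if $\boldsymbol S$ is minimum phase.*

*(ii) If $\operatorname{rank}[C\ \ D]>m$, then for every $\varrho>1$ there is a weight $W\succ0$ such that $M^W$ has $\rho(R)>\varrho$ for every $N\ge n$.*

The proof follows Lemma 2. Statement (ii) applies even to zero-free plants. It also matters for (4) itself, because noise in the record turns the hard constraint into a soft one.

**Corollary 1.** *Let Assumption 1 hold, with $\rho(A)<1$ and $N\geq n$. Let the offline input be standard Gaussian white noise. Suppose that the recorded inputs and outputs are corrupted by Gaussian white noises with covariances $\nu^2I$ and $\nu^2W^{-1}$, independent of each other and of the input. Then (4), evaluated on the noisy record without truncation, converges almost surely as $T\to\infty$, and its limit tends to $M^W$ as $\nu\downarrow0$.*

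Thus, for a stable plant in case (ii), arbitrarily weak noise of a suitable covariance makes the untruncated formula unstable on long records. For a stable minimum-phase plant in case (i), sufficiently weak noise of this kind does not.

The proofs use the subspace
$$\mathcal E=\{y_L:\ x_0=0,\ y_{0:L-1}=0\}\subseteq\operatorname{im}[C\ \ D].$$
The following lemma is a form of the rank test of Sain and Massey [12].

**Lemma 2.** *Under Assumption 1, $\dim\mathcal E=m$. If $x_0=0$ and $y_{0:L}\ne0$, then the first nonzero output sample belongs to $\mathcal E$.*

*Proof.* Let $\mathcal I_L$ map $u_{0:L}$ to $y_{0:L}$ for $x_0=0$, with $\mathcal I_{-1}$ empty. Invertibility gives $\ker\mathcal I_L=\{0\}\times\ker\mathcal I_{L-1}$, so $\operatorname{rank}\mathcal I_L-\operatorname{rank}\mathcal I_{L-1}=m$. Deleting the last sample maps $\operatorname{im}\mathcal I_L$ onto $\operatorname{im}\mathcal I_{L-1}$, with kernel $\{0\}\times\mathcal E$. Hence $\dim\mathcal E=m$. For the second claim, delay the input until the first nonzero output occurs at time $L$. ∎

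The proof of (i) borrows the shifted-candidate argument of receding-horizon control [13]. The stability of the extra roots in minimum-norm prediction goes back to [14]; see also [4].

*Proof of Theorem 1.* (i) Necessity follows from (3). For sufficiency, let $P(z)\mu=0$ with $|z|\ge1$ and $\mu\ne0$. We show that $z$ is an invariant zero.

Consider (5) over $\mathbb C$, with input history $e=(z^j\mu)_{j=0}^{N-1}$ and zero measured outputs. By Lemma 1, a minimizer is a trajectory $(x,u,y)$ with cost
$$V=\sum_{j=0}^{N-1}\|r_j\|^2+\sum_{j=0}^{N+L}y_j^*Wy_j,\qquad r_j:=u_j-z^j\mu .$$
Since $u_N=M_ue=z^N\mu$, we have $r_N=0$.

Extend the trajectory by one step. By Lemma 2 and the rank hypothesis, $y_{N+L+1}\in\operatorname{im}[C\ \ D]=\mathcal E$. We can therefore cancel this sample by subtracting a trajectory that starts from rest at time $N+1$, without changing $u_{0:N}$ or $y_{0:N+L}$.

After a shift by one step, the result is a candidate for the history $ze$, with cost
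$$V-\|r_0\|^2-y_0^*Wy_0 .$$
The optimal cost for $ze$ is $|z|^2V\ge V$, attained by $z(x,u,y)$. Hence $r_0=0$, $y_0=0$, and the shifted trajectory is optimal too. Least-squares residuals are unique, so $r_{j+1}=zr_j$ and $y_{j+1}=zy_j$. Consequently, $u_j=z^j\mu$ and $y_j=0$ for $0\le j\le N$.

The trajectory with states $x_{j+1}-zx_j$ therefore has zero inputs and outputs for $N\ge n$ steps. Observability gives $x_1=zx_0$, so $(x_0,\mu)$ satisfies (1).

(ii) By controllability, the ranges of the Markov parameters span $\operatorname{im}[C\ \ D]$, which is now larger than $\mathcal E$. Hence there are $\mu\in\mathbb R^m$ and a real $z_0>\varrho$, not an eigenvalue of $A$, such that
$$h:=G(z_0)\mu\notin\mathcal E .$$
Let $K$ be the orthogonal projector onto $h^\perp$.

We claim that $u_{0:n-1}=0$ and $Ky_j=0$ for $0\le j\le n+L$ imply $u_n=0$. Indeed, $KCA^jx_0=0$ for $j<n$, and hence for all $j$. Subtracting the free response leaves a trajectory that is at rest at time $n$ and whose outputs up to time $n+L$ are multiples of $h$. By Lemma 2, these outputs vanish, and invertibility proves the claim.

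Thus $u_n$ is a linear function of $u_{0:n-1}$ and the samples $Ky_j$. This gives an exact estimator with window $n$ and $M_{y,j}h=0$ for all $j$. Padded with zeros, it is exact for every $N\ge n$. Let $\kappa$ be its Frobenius norm.

Choose $W^{-1}=I+t^2hh^\top$. By (6), the estimator $M=M^W$ satisfies
$$\|M\|_F^2+t^2\sum_j\|M_{y,j}h\|^2\le\kappa^2 .$$
Put $\Phi(\zeta)=\zeta^NP(1/\zeta)$, so that $\Phi(0)=I$. The Cauchy–Schwarz inequality and (3) give, for $|\zeta|<1$,
$$\|\Phi(\zeta)\|\le1+\frac{\kappa}{\sqrt{1-|\zeta|^2}},\qquad \|\Phi(1/z_0)\mu\|\le\frac{\kappa z_0^L}{t\sqrt{1-z_0^{-2}}}.$$
Neither bound depends on $N$.

Suppose that for every integer $t\geq1$ some $N\geq n$ gives $\rho(R)\le\varrho$. The corresponding functions $\det\Phi$ have no zeros in $|\zeta|<1/\varrho$. By Montel's theorem, a subsequence converges locally uniformly in the unit disk. The limit equals $1$ at the origin and vanishes at $1/z_0$, which contradicts Hurwitz's theorem. ∎

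*Proof of Corollary 1.* Let $\Sigma$ be the stationary covariance of a noise-free column of $H$. By controllability, its image is the space of all windows $(u_{0:N-1},y_{0:N+L})$. For the noisy matrices, ergodicity and the exactness of $M^W$ give, almost surely,
$$T^{-1}HH^\top\to\Sigma+\nu^2\Omega,\qquad T^{-1}U_fH^\top\to M^W\Sigma .$$
In particular, $H$ eventually has full row rank. The vector $g=Y^\dagger y+\Pi(U_p\Pi)^\dagger(\hat u-U_pY^\dagger y)$ underlying (4) then solves $Hg=(\hat u,y)$ and lies in $\operatorname{im}H^\top$. Hence (4) equals $U_fH^\dagger$, which converges to
$$M^W\Omega^{1/2}\,\bar\Sigma(\bar\Sigma+\nu^2I)^{-1}\,\Omega^{-1/2},\qquad\bar\Sigma=\Omega^{-1/2}\Sigma\,\Omega^{-1/2}.$$
As $\nu\downarrow0$, the matrix $\bar\Sigma(\bar\Sigma+\nu^2I)^{-1}$ tends to the orthogonal projector onto $\operatorname{im}\bar\Sigma$. By the definition of $M^W$, the rows of $M^W\Omega^{1/2}$ lie in this space. The limit is therefore $M^W$. ∎

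## IV. Noise Gain of Designs with Convergence Guarantees

For a square plant, every convergent estimator has $F=G^{-1}$, so all have the same noise gain. From now on, let $p>m$. We fix $n$, $N$, $L$, and an offline input satisfying Assumption 2. Records are noise-free and start at rest, so their entries are polynomials in $(A,B,C,D)$.

### A. Closed-Form Rules

Let $\mathcal P$ be the open set of minimal plants with $\operatorname{rank}D=m$. These plants satisfy Assumption 1 for every $L$. With $\tilde A=A-BD^\dagger C$ and $\tilde C=(I-DD^\dagger)C$, their trajectories obey
$$x_{k+1}=\tilde Ax_k+BD^\dagger y_k,\quad \tilde Cx_k=(I-DD^\dagger)y_k,\quad u_k=D^\dagger(y_k-Cx_k). \tag{7}$$
The invariant zeros are the unobservable eigenvalues of $(\tilde A,\tilde C)$. We say that the plant has *a single simple zero* if the unobservable subspace of this pair is one-dimensional.

Stable zeros cause no intrinsic loss of accuracy for nearby plants.

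**Proposition 2.** *If $\boldsymbol S_0\in\mathcal P$ is minimum phase, there are $\lambda>0$ and a neighborhood of $\boldsymbol S_0$ on which $M^{\lambda I}$ is convergent with bounded noise gain. In particular, $\gamma^\star$ is bounded there.*

*Proof.* We first show that $M^{\lambda I}\to M^\infty$ as $\lambda\to\infty$. Both estimators depend on the output window $y$ only through its projection onto $\operatorname{im}Y$, so let $y\in\operatorname{im}Y$. A minimizer $g_\lambda$ of (5) costs no more than a solution of the hard-constrained problem. Hence $Hg_\lambda$ is bounded, and each limit point equals $Hg$ for a solution $g$ of that problem. This vector is unique and determines $U_fg$, which proves the limit.

By Proposition 1, $M^{\lambda I}$ is therefore convergent at $\boldsymbol S_0$ for some $\lambda$. On $\mathcal P$, the matrix $H$ has constant rank $n+m(N+L+1)$, so $M^{\lambda I}$ depends continuously on the plant. Stability is an open condition, and the gain is continuous on stable estimators. ∎

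The weight in Proposition 2 depends on $\boldsymbol S_0$. We now ask for one formula that serves all plants.

**Definition 1.** A *closed-form rule* computes $M$ from the record and from real constants by a fixed finite sequence of sums, products, rearrangements of entries, and Moore–Penrose inverses.

This class contains (4) and every $M^W$. It also allows weights and regularization parameters that depend rationally on the data, and any fixed number of Riccati or Newton iterations.

**Theorem 2.** *Let $p>m$. Suppose that a closed-form rule returns a convergent estimator for every zero-free plant in $\mathcal P$, and let $\gamma$ be its noise gain.*

*(i) If $\boldsymbol S_0\in\mathcal P$ has an invariant zero, stable or not, then $\gamma$ is unbounded over the zero-free plants in every neighborhood of $\boldsymbol S_0$.*

*(ii) For almost every plant, multiplying the last $p-m$ outputs by $\varepsilon$ results in $\liminf_{\varepsilon\to0}|\varepsilon|\gamma>0$.*

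*(iii) Let $\boldsymbol S_0\in\mathcal P$ have a single simple zero, and draw the plant uniformly from a sufficiently small ball around $\boldsymbol S_0$. There is $c>0$ such that*
$$\Pr(\gamma>t)\ge c\,t^{-(p-m)}\quad\text{for all large }t .$$
*For the rule (4), one also has $\Pr(\gamma>t)=O(t^{-(p-m)})$.*

The proof closes this subsection. Statement (ii) means that extra sensors can hurt without limit. If the first $m$ outputs form a minimal, invertible, minimum-phase plant, then ignoring the others gives a finite gain independent of $\varepsilon$. For almost every such plant, the rule does arbitrarily worse by using them.

Integrating the tail bounds in (iii) gives the following consequence.

**Corollary 2.** *In the setting of Theorem 2(iii), every such rule has $\mathbb E\gamma^2=\infty$ if $p-m\in\{1,2\}$. If $p-m\ge3$, the rule (4) has $\mathbb E\gamma^2<\infty$.*

The mechanism is that a convergent estimator must become singular near an unstable zero, and a rational function cannot confine this singularity to one side of the unit circle. The next two lemmas make this precise.

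**Lemma 3.** *Let the plant depend polynomially on finitely many real parameters. For every closed-form rule, there are a polynomial matrix $\tilde M$ and a nonzero polynomial $b$ such that the rule returns $\tilde M/b$ wherever $b\ne0$.*

*Proof.* We use induction over the operations; only the pseudoinverse needs an argument. Let $X$ have rank $r\geq1$ over the field of rational functions, the case $r=0$ being trivial. Choose a nonzero $r\times r$ minor, and let $X_c$ and $X_r$ be the corresponding columns and rows of $X$. Wherever $X$ is defined and this minor is nonzero,
$$X^\dagger=X_r^\top(X_c^\top XX_r^\top)^{-1}X_c^\top .$$
Include the numerators of these minors and all denominators as factors of $b$. ∎

**Lemma 4.** *Let $\boldsymbol S(\theta,\varepsilon)$ depend polynomially on $(\theta,\varepsilon)\in\mathbb R^d\times\mathbb R$, and fix a closed-form rule. Suppose that*

*(a) for almost every $(\theta,\varepsilon)$, Assumption 1 holds and the rule returns a convergent estimator, and*

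*(b) for all $\theta$ in a set of positive measure, $\boldsymbol S(\theta,0)$ is observable and has an invariant zero of modulus greater than one.*

*Then there is a nonzero polynomial $\pi(\theta)$ with the following property. For every compact set $\mathcal K$ on which $\pi\neq0$, there are $c,\varepsilon_0>0$ such that $\gamma\ge c/|\varepsilon|$ for $\theta\in\mathcal K$ and $0<|\varepsilon|<\varepsilon_0$.*

*Proof.* Put $\Gamma=\operatorname{adj}(P)Q=\chi F$. For a convergent estimator, $|\chi|\le2^{mN}$ on the unit circle. Parseval's identity then bounds the coefficients of $\Gamma$ by
$$\|\Gamma_j\|_F\le2^{mN}\gamma . \tag{8}$$
Applying the difference operator $\operatorname{adj}(P)$ to the exact recursion shows that every trajectory satisfies
$$\sum_j\chi_ju_j=\sum_j\Gamma_jy_j . \tag{9}$$

Write the polynomial of Lemma 3 as $b=\varepsilon^{k}b_1$, with $b_1(\cdot,0)\not\equiv0$. Where $b\neq0$, each entry of each $\Gamma_j$ is either identically zero or of the form
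$$\varepsilon^{\ell}f(\theta,\varepsilon)/b_1(\theta,\varepsilon)^m,$$
where $\ell\in\mathbb Z$ and $f$ is a polynomial with $f(\cdot,0)\not\equiv0$. We claim that some exponent $\ell$ is negative.

Suppose not. By (a) and Fubini's theorem, we can choose $\theta$ as in (b), with $b_1(\theta,0)\ne0$, and nonzero numbers $\varepsilon_i\to0$ at which (a) holds. Along this sequence, the coefficients of $\Gamma$ are bounded. The polynomials $\chi$ are monic and stable, so a subsequence converges to a monic $\chi^\circ$ with all roots in the closed unit disk.

Let $z_0$, with $|z_0|>1$, be an invariant zero of $\boldsymbol S(\theta,0)$, and let $(\xi,\mu)$ be as in (1). Drive $\boldsymbol S(\theta,\varepsilon_i)$ from $x_0=\xi$ with the input $u_j=z_0^j\mu$. Each output sample tends to zero as $i\to\infty$. Then (9) yields $\chi^\circ(z_0)\mu=0$, which is impossible because $\mu\ne0$.

Choose an entry with $\ell\le-1$ and set $\pi=f(\cdot,0)\,b_1(\cdot,0)$. The conclusion follows from (8). ∎

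*Proof of Theorem 2.* A plant is a zero-free member of $\mathcal P$ exactly when $D$ is injective, the plant is minimal, and $(\tilde A,\tilde C)$ is observable. Each of these rank conditions holds for some plant, since $p>m$. After clearing denominators, they are jointly equivalent to the nonvanishing of one nonzero polynomial. Hence condition (a) holds for every polynomial family that contains a zero-free member of $\mathcal P$.

(i) Choose a zero-free $\boldsymbol S_1\in\mathcal P$. Form $(1-\varepsilon)\boldsymbol S_0+\varepsilon\boldsymbol S_1$ entrywise, and add $\theta I$ to its state matrix, where $\theta\in\mathbb R$. This addition preserves minimality and shifts all invariant zeros by $\theta$. Thus (b) holds for large $\theta$, and the plant is zero-free for all but finitely many $\varepsilon$. Apply Lemma 4 at an arbitrarily small $\theta$ with $\pi(\theta)\ne0$.

(ii) Take $\theta=(A,B,C,D)$. Let $C_1,D_1$ denote the first $m$ rows of $C,D$. Condition (b) holds on the nonempty open set where $D_1$ is invertible, $(A,C_1)$ is observable, and $\rho(A-BD_1^{-1}C_1)>1$. Lemma 4 gives the claim whenever $\pi(\theta)\neq0$.

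(iii) We first choose local coordinates. Identify $\boldsymbol S$ with $\begin{bmatrix}A&B\\C&D\end{bmatrix}$, and let $E=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}$ have the same size. The zero $a_0$ of $\boldsymbol S_0$ is real, and $(\boldsymbol S_0-a_0E)v_0=0$ for a real vector $v_0=(\xi,\mu)$, where $\xi$ spans the unobservable subspace of $(\tilde A,\tilde C)$. After reordering the states and scaling, $v_0=(1,v_0')$.

The linear map
$$(v',\alpha)\mapsto \alpha Ev_0-(\boldsymbol S_0-a_0E)(0,v')$$
from $\mathbb R^{n+m}$ to $\mathbb R^{n+p}$ is injective. Indeed, if the image vanishes, then the state part $x$ of $(0,v')$ satisfies $\tilde Cx=0$ and $\tilde Ax=a_0x+\alpha\xi$. So $x$ is unobservable, hence a multiple of $\xi$. Its first entry is zero, so $x=0$, and then $\alpha=0$ and $v'=0$.

Let the $p-m$ columns of $Z$ span a complement of the image of this map. Define $\Psi(S',v',a,\eta)$ as the plant whose columns after the first are $S'$ and whose first column is determined by
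$$(\boldsymbol S-aE)(1,v')=Z\eta,\qquad\eta\in\mathbb R^{p-m}.$$
The map $\Psi$ is polynomial. By the choice of $Z$, it is a local diffeomorphism at the point $(S_0',v_0',a_0,0)$ corresponding to $\boldsymbol S_0$.

For the lower bound, put $\eta=\varepsilon\omega$ and $\theta=(S',v',a,\omega)$. This family covers an open set of plants, so (a) holds. At $\varepsilon=0$, the plant has the invariant zero $a$. It is observable for almost every $\theta$, because $\boldsymbol S_0$ is observable. Hence (b) holds.

Choose closed boxes with nonempty interiors, $\mathcal K_1$ close to $(S_0',v_0',a_0)$ and $\mathcal K_2\subset\mathbb R^{p-m}$, such that $\pi\ne0$ on $\mathcal K_1\times\mathcal K_2$. For large $t$ and $\varepsilon=c/(2t)$, Lemma 4 gives $\gamma>t$ on $\Psi(\mathcal K_1\times\varepsilon\mathcal K_2)$. This set lies in the ball and has volume of order $t^{-(p-m)}$.

For the upper bound, let $\mathcal O_j$ stack $\tilde C,\tilde C\tilde A,\dots,\tilde C\tilde A^j$. Let $\delta$ be the smallest singular value of $\mathcal O_n$, with unit right singular vector $x$. At $\boldsymbol S_0$, both $\mathcal O_{n-1}$ and $\mathcal O_n$ have kernel $\operatorname{span}\xi$. Near $\boldsymbol S_0$, the vector $x$ is therefore close to this line, and $\mathcal O_{n-1}$ is uniformly injective on the orthogonal complement of $x$.

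Write $\tilde Ax=\hat ax+x'$ with $x'\perp x$, so that $\hat a$ is close to $a_0$. From $\|\mathcal O_{n-1}x'\|\le(1+|\hat a|)\delta$, we obtain $x'=O(\delta)$. Consequently,
$$(\boldsymbol S-\hat aE)(x,-D^\dagger Cx)=(x',\tilde Cx)=O(\delta).$$
Changing the first column of $\boldsymbol S$ by $O(\delta)$ thus produces a plant with coordinate $\eta=0$. Since $\Psi^{-1}$ is locally Lipschitz, the coordinate $\eta$ of $\boldsymbol S$ satisfies $\|\eta\|=O(\delta)$.

Let $\eta\ne0$. By (7), $\mathcal O_nx_{k-n}$ is a linear function of $y_{k-n:k}$ with bounded coefficients. Solving for the state and using (7) again gives an exact estimator with $M_u=0$ and $\|M_y\|_F=O(1/\|\eta\|)$. It follows that $U_f\Pi=0$. Hence (4) reduces to $M_u^\infty=0$ and $M_y^\infty=U_fY^\dagger$, the minimum-norm solution of $M_yY=U_f$. Therefore $\gamma(M^\infty)=O(1/\|\eta\|)$, which gives the upper tail bound. ∎

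### B. Finite Procedures with SVDs and Thresholds

The implementation in [5] truncates small singular values, which Definition 1 does not allow. We therefore enlarge the class of designs.

**Definition 2.** A *finite procedure* is an algorithm in exact real arithmetic whose number of steps is bounded independently of the record. Each step is an operation from Definition 1, a sign test with branching, or the computation of the ordered distinct eigenvalues and the eigenprojectors of a real symmetric matrix.

Applying the last operation to $\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}$ provides singular values, singular subspaces, and truncated pseudoinverses. A finite procedure may also compute several estimators and keep the best one.

For $0<\varepsilon<1$, let $\boldsymbol S_\varepsilon$ be a minimal realization of
$$G=\begin{bmatrix}G_1\\G_2\end{bmatrix},\qquad G_1(z)=\frac{\varepsilon z^5}{(z-1+\varepsilon)^5},\qquad G_2=\frac1{G_1}. \tag{10}$$
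One sensor responds strongly at low frequencies and the other at high frequencies. Over the common denominator $z^5(z-1+\varepsilon)^5$, the two numerators are coprime. Hence the plant has order $10$, is stable and zero-free, and belongs to $\mathcal P$.

**Theorem 3.** *Fix $N\ge10$ and $L\ge0$. The following statements hold for the plants (10).*

*(i) $\gamma^\star\le2^{10}\varepsilon^{1/10}$ and $\gamma(M^\infty)\le32/\varepsilon$.*

*(ii) If a finite procedure returns a convergent estimator for all small $\varepsilon$, then there is $c>0$ such that its gain satisfies $\gamma\ge c/\varepsilon$ for all small $\varepsilon$.*

*(iii) If the procedure in (ii) may also take square roots of nonnegative numbers, then there are $c,\delta>0$ such that $\gamma/\gamma^\star\ge c\,\varepsilon^{-\delta}$ for all small $\varepsilon$.*

On this family, no finite procedure improves on the order of the gain of (4), although the optimal gain tends to zero. The reason is that good estimators have poles at distance about $\varepsilon^{1/5}$ from $z=1$, and a finite procedure cannot place stable poles there.

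To show this, let $\mathbb K_q$ be the field of functions that, for small $\varepsilon>0$, are convergent real Laurent series in $\tau=\varepsilon^{1/q}$ with finitely many negative powers.

**Lemma 5.** *For the plants (10) and small $\varepsilon$, the output of a finite procedure has entries in $\mathbb K_1$. If square roots are allowed, it has entries in $\mathbb K_q$ for some power of two $q$.*

*Proof.* The record consists of polynomials in $\varepsilon$ and $1/\varepsilon$. We proceed by induction over the steps. Elements of $\mathbb K_q$ have constant sign for small $\varepsilon$, so each test eventually has a fixed outcome. Pseudoinverses remain in $\mathbb K_q$ by the formula in Lemma 3.

After multiplication by a power of $\tau$, a symmetric matrix over $\mathbb K_q$ is analytic at $\tau=0$. Rellich's theorem [15, Ch. II, Thm. 6.1] states that an analytic matrix family which is Hermitian for real $\tau$ has analytic eigenvalues and eigenprojectors. Spectral steps therefore remain in $\mathbb K_q$. Finally, the square root of a nonnegative element of $\mathbb K_q$ lies in $\mathbb K_{2q}$. ∎

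**Lemma 6.** *Let $\chi$ be a monic polynomial over $\mathbb K_q$ whose roots lie in the open unit disk for all small $\varepsilon>0$. Then each root satisfies $|z-1|\sim c\,\varepsilon^\beta$ as $\varepsilon\downarrow0$, for some $c>0$ and some nonnegative integer multiple $\beta$ of $1/(2q)$.*

*Proof.* By Puiseux's theorem, the roots are convergent power series in $\tau^{1/e}$ for some integer $e\geq1$. None equals $1$, so each has the form
$$z=1+b\,\tau^{j/l}+o(\tau^{j/l}),\qquad b\neq0,\quad j\ge0,\quad\gcd(j,l)=1 .$$
Multiplying $\tau^{1/e}$ by an $e$th root of unity leaves $\chi$ unchanged. Hence, for every $l$th root of unity $\omega$, some root has the same expansion with $b\omega$ in place of $b$. If $l\ge3$, one of the numbers $b\omega$ has positive real part. The corresponding root has $\operatorname{Re}z>1$ for small $\tau$, a contradiction. Thus $l\le2$. ∎

**Lemma 7.** *Let $f$ be a ratio of polynomials of degree at most $d$, and let $0<s\le1/2$. If the denominator has no roots in $s/4\le|z-1|\le4s$, then*
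$$\max_{|z-1|=s}|f(z)|\le c_d\,s^{-1/2}\|f\|_{L^2},$$
*where $c_d$ depends only on $d$.*

*Proof.* On the annulus $s/2\le|z-1|\le2s$, the modulus of each linear factor of the denominator varies by a factor of at most $9$. The arc $\{e^{i\theta}:s\le\theta\le2s\}$ lies in this annulus. Divide it into $2d+1$ equal pieces. Each of the $d+1$ odd-numbered pieces contains a point with
$$|f|^2\le2\pi(2d+1)\|f\|_{L^2}^2/s .$$
These points are separated by at least $s/(4d+2)$. Lagrange interpolation of the numerator at these points gives the bound. ∎

*Proof of Theorem 3.* (i) Put $s=\varepsilon^{1/5}$ and $w=(z-1+\varepsilon)/(sz)$, so that $G_1=w^{-5}$ and $G_2=w^5$. Write $(1+w)^{10}=\phi(w)+w^5\psi(w)$ with $\deg\phi\le4$, and define
$$F=\frac{[\,w^5\phi(w)\ \ \ \psi(w)\,]}{(1+w)^{10}},\qquad P=z^{N-10}\Big(z-\frac{1-\varepsilon}{1+s}\Big)^{10},\qquad Q=PF .$$
Then $FG=1$ and $Q$ is a polynomial of degree at most $N$, so this is a convergent estimator.

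On the unit circle, $\operatorname{Re}w\ge0$, and hence $|1+w|\ge\max(1,|w|)$. The numerators of $F$ have degree at most $9$ in $w$, and their coefficients are nonnegative and sum to $2^{10}$. Therefore
$$\gamma^2\le2^{20}\Big\|\frac1{1+w}\Big\|_{L^2}^2=\frac{2^{20}s^2}{(1+s)^2-(1-\varepsilon)^2}\le2^{20}s .$$
The choice $F=[\,1/G_1\ \ 0\,]$ gives an exact estimator with $M_u=0$ and gain at most $32/\varepsilon$. As in the proof of Theorem 2, $M^\infty$ has the least gain among exact estimators with $M_u=0$.

(ii) and (iii) Let $q$ be as in Lemma 5. Since $5$ does not divide $2q$, there are consecutive multiples of $1/(2q)$ with
$$0\le\beta_-<\tfrac15<\beta_+\le\tfrac12 .$$
Put $s_\pm=c_\pm\varepsilon^{\beta_\pm}$, with $c_->0$ small and $c_+$ large. For small $\varepsilon$, we have $s_+<s_-\le1/2$, and by Lemma 6, $\chi$ has no roots in $s_+/4\le|z-1|\le4s_-$. Moreover, $\varepsilon=o(s_+)$.

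Write $F=[F_1\ \ F_2]$. The function $F_1G_1$ is analytic on the annulus $s_+\le|z-1|\le s_-$, so its averages over the two boundary circles agree. Averaging $F_1G_1+F_2G_2=1$ over the inner circle therefore gives
$$1\le\max_{|z-1|=s_-}|F_1G_1|+\max_{|z-1|=s_+}|F_2G_2| .$$
On the outer circle, $|G_1|=O(\varepsilon s_-^{-5})$. On the inner circle, $|G_2|=O(s_+^5/\varepsilon)$. Lemma 7, with $d=N+L$, yields a constant $c'$ such that
$$1\le c'\gamma\left(\varepsilon^{1-11\beta_-/2}+\varepsilon^{9\beta_+/2-1}\right).$$
Without square roots, $q=1$, $\beta_-=0$, and $\beta_+=1/2$. The two exponents are then $1$ and $5/4$, which proves (ii). In general, both exponents exceed $-1/10$, so $\gamma\ge c\,\varepsilon^{1/10-\delta}$ for some $c,\delta>0$. Together with (i), this proves (iii). ∎

## V. Numerical Examples

Both examples have one input, two outputs, and $L=0$. The values are obtained from explicit formulas, without simulation.

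**Two sensors that succeed separately and fail together.** Let
$$G(z)=\big[(1-0.8z^{-1})^3\quad(1+0.8z^{-1})^3\big]^\top,\qquad N\ge3 .$$
Each sensor alone defines a minimum-phase plant, for which every soft estimator converges by Theorem 1(i).

For the pair, the identity $u_k=-1.92u_{k-2}+\frac12(y_{1,k}+y_{2,k})$ defines an exact estimator $M^0$ with $P^0=z^{N-2}(z^2+1.92)$. In every exact estimator, the two coefficients of $y_k$ sum to one. For $M=M^{\lambda I}$, property (6) therefore gives
$$\|M_y-M_y^0\|_F^2=\|M_y\|_F^2-\tfrac12\le1.92^2\lambda .$$
On $|z|=1.2$, the relation $P-P^0=(Q-Q^0)G$ implies $|P-P^0|\le23\sqrt\lambda\,|z|^N$, whereas $|P^0|\ge|z|^N/3$. By Rouché's theorem, $\rho(R)>1.2$ for all $N\ge3$ and $0<\lambda\le10^{-4}$. Thus the Moore–Penrose estimator diverges when both outputs are scaled by $0.01$.

**A weak additional sensor.** Let $y_{1,k}=u_k-au_{k-1}$ and $y_{2,k}=\varepsilon u_k$, with $0<a<1$ and $\varepsilon>0$. For $N=1$, the exact estimators are
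$$\hat u_k=r\hat u_{k-1}+b\,y_{1,k}+c\,y_{2,k}+d\,y_{2,k-1},\qquad b+\varepsilon c=1,\quad r+\varepsilon d=ab .$$
For $|r|<1$, their squared gain is $(b^2+c^2+d^2+2rcd)/(1-r^2)$. The estimator $M^I$ minimizes $r^2+b^2+c^2+d^2$. The estimator $M^\infty$ does so subject to $r=0$, which gives
$$\gamma(M^\infty)^2=\frac{a^2+\varepsilon^2}{\varepsilon^2(1+a^2+\varepsilon^2)} .$$
For $a=0.8$ and $\varepsilon=0.01$, we obtain the following values.

| Estimator | Mean-square error $\gamma^2$ |
|---|---|
| First sensor only | 2.778 |
| Both sensors, $M^I$ | 2.776 |
| Both sensors, $M^\infty$ | 3903 |

For general $N$, we still have $M_u^\infty=0$, and (3) at $z=a$ gives $\gamma(M^\infty)\ge a^N\sqrt{1-a^2}/\varepsilon$. This bound weakens as the window grows, but it has a pole at $\varepsilon=0$ for every $N$. Likewise, the constants in Theorems 2 and 3 depend on the design and may be small.

## VI. Conclusions and Future Work

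The hard output constraint of [5] is unnecessary for square plants. With more independent sensors than inputs, it cannot be replaced by an arbitrary weight. For tall plants with full-column-rank feedthrough, its noise gain is unbounded near plants with stable zeros, and the same holds for every closed-form rule with its guarantee. On an explicit family, boundedly many SVDs and threshold tests do not improve the order of the gain.

These lower bounds concern exact, time-invariant estimators designed in boundedly many steps. They do not apply to biased or time-varying estimators, or to iterations run to convergence. Proposition 2 suggests a simple remedy for the local blow-up: search over the scalar weight $\lambda$, evaluating $\rho(R)$ and $\gamma$ directly from $M^{\lambda I}$. It remains open how close this search comes to $\gamma^\star$, and how many steps a near-optimal design requires.

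## Usage of Generative AI

The results and text of this paper were produced by the AI model Claude.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] Y. Eun, J. Lee, and H. Shim, "Data-driven inverse of linear systems and application to disturbance observers," in *Proc. American Control Conference*, 2023.

[3] J. Shi, Y. Lian, and C. N. Jones, "Data-driven input reconstruction and experimental validation," arXiv:2203.02827, 2022.

[4] J. Lee, N. H. Jo, H. Shim, F. Dörfler, and J. Kim, "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238, 2025.

[5] E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018, 2026.

[6] R. A. Chavan and H. J. Palanthandalam-Madapusi, "Delayed recursive state and input reconstruction," arXiv:1509.06226, 2015.

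[7] M. Miyoshi and Y. Kaneda, "Inverse filtering of room acoustics," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 36, 1988.

[8] A. W. H. Khong, X. Lin, and P. A. Naylor, "Algorithms for identifying clusters of near-common zeros in multichannel blind system identification and equalization," in *Proc. IEEE ICASSP*, 2008.

[9] S. Gillijns and B. De Moor, "Unbiased minimum-variance input and state estimation for linear discrete-time systems," *Automatica*, vol. 43, 2007.

[10] M. A. Abooshahab, M. M. J. Alyaseen, R. R. Bitmead, and M. Hovd, "Simultaneous input & state estimation, singular filtering and stability," arXiv:2008.09217, 2020.

[11] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Mathematics of Control, Signals and Systems*, vol. 6, 1993.

[12] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automatic Control*, vol. 14, 1969.

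[13] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optimization Theory and Applications*, vol. 57, 1988.

[14] R. Kumaresan, "On the zeros of the linear prediction-error filter for deterministic signals," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 31, 1983.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
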